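# The Exact Error Frontier of One-bit Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ clients that each send one message of $b$ bits per coordinate to a server, which estimates the mean of their $d$-dimensional vectors. The vectors may be similar, but no party knows how similar. Suppose the mean squared error must be at most $(\Delta(t)+o(1))/n$ whenever all vectors are within relative squared distance $t$ of their mean. We prove that, as $n\to\infty$ and $d/\log n\to\infty$, this is possible for all $t$ at once if and only if
$$\int_0^1\frac{dt}{t+\Delta(t)}\le 2b\ln 2 .$$
Every such $\Delta$ can be approached in near-linear time. As a consequence, a one-bit protocol with the optimal worst-case error $1/(3n)$ gains nothing from similarity at any fixed $t>0$. The sign encoder of DRIVE has the larger worst-case error $0.571/n$, but with a new server and $o(d)$ side bits it meets the bound with equality. Hence no one-bit protocol dominates it.

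## 1 Introduction

In distributed and federated learning, clients compress their gradients and a server estimates the average [2]. DRIVE [1] rotates each vector at random and sends the signs of the result. With $d(1+o(1))$ bits per client, its Normalized Mean Squared Error (NMSE) is about $(\pi/2-1)/n\approx 0.571/n$. Later work extended it to other bit budgets [3] and analyzed faster rotations [4]. Known lower bounds give the smaller constant $1/3$ [5, 6], which suggests that taking signs wastes part of the budget.

These are worst-case figures, and gradients of different clients are often similar. Let $\sigma$ denote their relative spread around the mean. When a bound on the distances is known in advance, the error can be made proportional to its square [7, 8]. Without such a bound, correlated quantization [9] gives error $O(\sigma/n+1/n^2)$ for scalars, which is optimal among interval quantizers. The Wyner–Ziv estimators of [8] likewise have error linear in an unknown distance. Other schemes exploit similarity through the decoder [10] or through collaborative encoders [11]. For a scalar Gaussian mean, adapting to an unknown variance is known to cost extra communication without interaction [12]. These results leave open which combinations of errors, at different levels of similarity, a single protocol can attain.

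We answer this question exactly, for worst-case inputs and arbitrary protocols. Every protocol obeys a conservation law: the area under $1/(t+\Delta(t))$ is limited by its bit budget. Conversely, every nondecreasing, right-continuous curve $\Delta$ that respects the law is achievable. The matching algorithm, STEER, also adapts to vectors that lie near any unknown subspace of dimension $o(\min\{n,d\})$, for example in a few clusters.

The law changes the interpretation of the gap between $0.571$ and $1/3$. Signs do not waste bits. They spend them on accuracy for similar inputs, which a server that only averages does not collect. With our server, the sign encoder beats every worst-case optimal one-bit protocol when $0<\sigma\lesssim0.3$.

Our tools come from information theory. The area identity is a form of the I-MMSE relation [13], in the spirit of area theorems in coding [14], and its monotonicity part is Stam's argument [15]. The lower bound is a van Trees argument, as in [16]. The quantizers for general curves are Heegard–Berger codes [17], whose Gaussian rates were studied in [18, 19] for one source with given side information. Our contributions are the characterization for mean estimation and a decoder that attains the Fisher information bound of *any* block quantizer on worst-case inputs, with no side information.

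## 2 Problem Formulation and Notation

**Distributed Mean Estimation.** Client $c\in\{1,\dots,n\}$ holds $x_c\in\mathbb R^d$ with $\|x_c\|\le1$ and sends one message of $bd$ bits. The server outputs an estimate $\widehat x_{\rm avg}$ of $x_{\rm avg}=\frac1n\sum_cx_c$. All parties may share unlimited randomness. The encoders may differ, and the server may be nonlinear and biased. We write
$$\mathrm{MSE}=\mathbb E\|\widehat x_{\rm avg}-x_{\rm avg}\|^2,\qquad \mathrm{NMSE}=\frac{\mathrm{MSE}}{\frac1n\sum_c\|x_c\|^2},\qquad \sigma^2=\frac{\sum_c\|x_c-x_{\rm avg}\|^2}{\sum_c\|x_c\|^2}.$$

**Error Profiles.** For $0<t<1$, an input is *$t$-similar* if $\|x_c-x_{\rm avg}\|^2\le t\|x_c\|^2$ for all $c$. Every input is $1$-similar. For a protocol $\mathcal P$, let $\Delta_{\mathcal P}(t)$ be the supremum of $n\cdot\mathrm{MSE}$ over $t$-similar inputs.

A *profile* is a nondecreasing, right-continuous function $\Delta:(0,1]\to[0,\infty]$, extended by $\Delta(t)=\Delta(1)$ for $t>1$. Its *area* is
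$$\mathcal A(\Delta)=\int_0^1\frac{dt}{t+\Delta(t)}.$$
Fix any sequence of pairs $(n,d)$ with $n\to\infty$ and $d/\ln n\to\infty$. A profile is *achievable at rate $b$* if some protocols with $bd(1+o(1))$ bits per client satisfy $\limsup\Delta_{\mathcal P}(t)\le\Delta(t)$ for every $t\in(0,1]$.

**Theorem 1.** *For every $b>0$, a profile $\Delta$ is achievable at rate $b$ if and only if $\mathcal A(\Delta)\le2b\ln2$.*

**Notation.** Norms are Euclidean and entropies are in nats.

*Angles.* $P_V$ is the orthogonal projection onto a subspace $V$. We set $\sin^2(x,V)=\|x-P_Vx\|^2/\|x\|^2$, with value $0$ if $x=0$, and $\sin^2(x,y)=\sin^2(x,\mathrm{span}\,y)$. We write $\breve x=x/\|x\|$, which is an arbitrary unit vector if $x=0$.

*Quantizers.* A quantizer of block length $k$ and rate $b_q$ is a measurable map $q:\mathbb R^k\to\{0,1\}^{kb_q}$. Running times count real arithmetic operations, Gaussian samples, and evaluations of fixed functions of one block.

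*Sketches.* An $N$-bit sketch of a unit vector $x$ consists of the bits $\mathrm{sign}\langle g_i,x\rangle$, for independent shared standard Gaussian vectors $g_1,\dots,g_N$. It is decoded as $\tilde x=\frac{\sqrt{\pi/2}}{N}\sum_i\mathrm{sign}\langle g_i,x\rangle\, g_i$. For every fixed $v$,
$$\mathbb E\tilde x=x,\qquad \mathrm{Var}\langle\tilde x,v\rangle\le\frac{\pi\|v\|^2}{2N}.\tag{1}$$

## 3 The Conservation Law

### 3.1 The Area of a Quantizer

Let $Y,Z$ be independent standard Gaussian vectors in $\mathbb R^k$, and let $X=\sqrt{1-t}\,Y+\sqrt t\,Z$. Define
$$\eta_q(t)=\frac1k\,\mathbb E\big\|\mathbb E[Z\mid q(X),Y]\big\|^2,\qquad \Delta_q(t)=t\Big(\frac1{\eta_q(t)}-1\Big).$$
Thus $\eta_q(t)$ is the fraction of the unknown part $Z$ that the message reveals to someone who knows $Y$. Note that $1/(t+\Delta_q(t))=\eta_q(t)/t$.

**Lemma 1.** *For every quantizer, (i) $\mathcal A(\Delta_q)=2H(q(X))/k$, and (ii) $\Delta_q$ is nondecreasing.*

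*Proof.* Let $B$ be a Brownian motion in $\mathbb R^k$ and let $M=q(B_1)$. The pair $(B_{1-t},B_1-B_{1-t})$ has the law of $(\sqrt{1-t}\,Y,\sqrt t\,Z)$. Put $J(t)=\eta_q(t)/t$.

(i) For each message $m$ of positive probability, let $p_m(t,w)=\Pr[q(w+\sqrt tZ)=m]$. This function is smooth and positive, and its gradient in $w$ is
$$\nabla p_m=t^{-1/2}\,\mathbb E\big[Z\,\mathbf 1\{q(w+\sqrt tZ)=m\}\big].$$
Hence $\sum_m\|\nabla p_m\|^2/p_m$, evaluated at $w=B_{1-t}$, has expectation $kJ(t)$.

The process $p_m(1-s,B_s)=\Pr[M=m\mid B_s]$ is a martingale with diffusion coefficient $\nabla p_m$. Itô's formula for $p_m\ln p_m$ gives
$$H(M)-H(M\mid B_{1-t_0})=\frac k2\int_{t_0}^1J(t)\,dt .$$
Here the stochastic integral has mean zero, because $\|\nabla p_m\|\le\sqrt{p_m/t}$ makes its integrand bounded. As $t_0\to0$, the conditional entropy tends to zero by martingale convergence.

(ii) Let $s<t$, $A=B_{1-s}-B_{1-t}$ and $A'=B_1-B_{1-s}$. Let $\phi_t=t^{-1}\mathbb E[B_1-B_{1-t}\mid M,B_{1-t}]$, so that $\mathbb E\|\phi_t\|^2=kJ(t)$. Given $B_{1-t}$ and $B_1$, the means of $A$ and $A'$ are $\frac{t-s}t(A+A')$ and $\frac st(A+A')$. Also, $\mathbb E[A'\mid M,B_{1-t},B_{1-s}]=s\phi_s$ by the Markov property. Therefore
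$$\mathbb E\langle\phi_t,A\rangle=(t-s)kJ(t),\qquad\mathbb E\langle\phi_t,\phi_s\rangle=kJ(t),\qquad\mathbb E\langle A,\phi_s\rangle=0 .$$
If $J(t)=0$, then $\Delta_q(t)=\infty$ and there is nothing to prove. Otherwise $J(s)>0$, and Bessel's inequality gives $J(t)\ge(t-s)J(t)^2+J(t)^2/J(s)$. This rearranges to $1/J(t)-t\ge1/J(s)-s$. ∎

### 3.2 A Lower Bound for All Protocols

**Theorem 2.** *Let $\mathcal P$ use $bd$ bits per client. For $\delta\in(0,1)$, put $\lambda=\frac{1+\delta}{1-\delta}$ and $\beta=15n^{3/2}e^{-d\delta^2/16}$. Then*
$$\int_0^1\frac{dt}{t+\Delta_{\mathcal P}(t)+\beta}\le\lambda^2\Big(2b\ln2+\frac{\ln(1/\delta)}n\Big).$$

*Proof.* Fix $0<t<1/\lambda$. Let $Y,Z_1,\dots,Z_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $X_c=\sqrt{1-t}\,Y+\sqrt t\,Z_c$. Run $\mathcal P$ on $x_c=X_c/\sqrt{(1+\delta)d}$, with the encoders extended arbitrarily outside the unit ball. Project the output onto the unit ball and undo the scaling. Call the result $\widehat X$, and let $E(t)=\frac nd\,\mathbb E\|\widehat X-X_{\rm avg}\|^2$.

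*An upper bound on $E(t)$.* We use $\Pr[|\chi_d^2/d-1|>\delta]\le2e^{-d\delta^2/8}$. Except with probability $4ne^{-d\delta^2/8}$, every $c$ satisfies
$$(1-\delta)d\le\|X_c\|^2\le(1+\delta)d,\qquad\|X_c-X_{\rm avg}\|^2\le(1+\delta)td .$$
The input then lies in the unit ball and is $\lambda t$-similar. On the exceptional event, we apply Cauchy–Schwarz with $\|\widehat X\|^2\le2d$ and $\mathbb E\|X_{\rm avg}\|^4\le3d^2$. This gives
$$E(t)\le\lambda\Delta_{\mathcal P}(\lambda t)+\beta.\tag{2}$$

*A lower bound on $E(t)$.* First fix all randomness of the protocol. The message $M_c$ is then a quantizer $q_c$ of block length $d$ applied to $X_c$, and $q_c$ does not depend on $t$. Put $\eta=\frac1n\sum_c\eta_{q_c}(t)$ and $U_c=\mathbb E[Z_c\mid M_c,Y]$. Let $\mathcal G$ be the $\sigma$-field generated by $Y,M_1,\dots,M_n$.

Given $Y$, the pairs $(Z_c,M_c)$ are independent. Hence $U_c=\mathbb E[Z_c\mid\mathcal G]$, the vectors $Y,U_1,\dots,U_n$ are orthogonal in $L^2$, and so are the residuals $Z_c-U_c$. With
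$$e=\widehat X-\mathbb E[X_{\rm avg}\mid\mathcal G]=\widehat X-\sqrt{1-t}\,Y-\frac{\sqrt t}n\sum_cU_c,$$
we obtain $E(t)=t(1-\eta)+\frac nd\mathbb E\|e\|^2$.

The Gaussian vector $\xi=t^{-1/2}\sum_cZ_c-(1-t)^{-1/2}Y$ is uncorrelated with every $X_c$, so it is independent of $\widehat X$. Let
$$\xi'=\mathbb E[\xi\mid\mathcal G]=t^{-1/2}\sum_cU_c-(1-t)^{-1/2}Y,\qquad\gamma=\frac1{n(1-t)}.$$
Then $\mathbb E\langle\widehat X,\xi'\rangle=0$, and so
$$\mathbb E\langle e,\xi'\rangle=d(1-\eta),\qquad\mathbb E\|\xi'\|^2=nd\,(\eta/t+\gamma).$$
By Cauchy–Schwarz and the identity $\eta(2-\eta)+(1-\eta)^2=1$,
$$t+E(t)\ \ge\ t(2-\eta)+\frac{(1-\eta)^2}{\eta/t+\gamma}\ \ge\ \frac1{\eta/t+\gamma}.\tag{3}$$
By Jensen's inequality, $t+E(t)\ge1/(\eta/t+\gamma)$ also holds for the randomized protocol, with $\eta=\eta(t)$ averaged over its randomness.

*Integration.* Lemma 1 gives $\int_0^1\eta(t)\,dt/t\le2b\ln2$. By (2) and (3),
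$$\frac1{\lambda\big(\lambda t+\Delta_{\mathcal P}(\lambda t)+\beta\big)}\le\frac{\eta(t)}t+\frac1{n(1-t)}.$$
Integrate over $(0,1/\lambda)$ and use $\lambda/(\lambda-1)\le1/\delta$. ∎

## 4 The STEER Algorithm

We now show that any quantizer with $\Delta_q(1)<\infty$ attains its curve $\Delta_q$ on worst-case inputs. In STEER (Server-side Tuning of Estimates from Encoded Rotations), a client rotates its vector and applies $q$ to each block. The server decodes a few clients first and uses them to form a *hint* for each of the others. The clients never see these hints.

### 4.1 Vector Estimation With a Hint

Given a hint, the natural estimate is the Gaussian posterior mean. It is biased, and biases do not average out. DRIVE removes the bias with a scale computed by the sender. Here the correct scale depends on the hint, so the receiver estimates it from short sketches. The next two lemmas are proved in Appendices A.1 and A.2.

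**Lemma 2.** *Let $\Delta_q(1)<\infty$ and $\varepsilon>0$. There is $C=C(q,\varepsilon)$ such that the following holds for $n\ge2$ and every multiple $D\ge C\ln n$ of $k$. Encode a unit vector $x\in\mathbb R^D$ by applying $q$ to the blocks of $\sqrt D\,Rx$, where $R$ is a uniform random rotation, and appending at most $\varepsilon D$ sketch bits. Given any unit vector $y$, the receiver can compute $\widehat x$ with*
$$\|\mathbb E\widehat x-x\|\le\frac1n,\qquad\mathbb E\|\widehat x-x\|^2\le\Delta_q\big(\sin^2(x,y)+\varepsilon\big)+\varepsilon .$$
*Encoding and decoding take $O(D^2)$ time.*

A structured rotation lets us apply this lemma to chunks of logarithmic length.

**Lemma 3.** *Let $\Delta_q(1)<\infty$ and $\varepsilon>0$. There is $C=C(q,\varepsilon)$ such that, for $n\ge2$ and $d\ge C\ln n$, vectors $x$ in the unit ball of $\mathbb R^d$ can be encoded in $(b_q+\varepsilon)d$ bits with the following guarantee. Given any $y\in\mathbb R^d$, the receiver can compute $\widehat x$ with*
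$$\|\mathbb E\widehat x-x\|\le\frac1n,\qquad\mathbb E\|\widehat x-x\|^2\le\|x\|^2\Delta_q\big(\sin^2(x,y)+\varepsilon\big)+\varepsilon .$$
*Encoding and decoding take $O(d\log(nd))$ time.*

### 4.2 Distributed Mean Estimation

> **Algorithm 1: STEER**, with parameters $m$ and $N$
>
> **Client $c$** (with randomness independent of the other clients):
> 1. Encode $x_c$ as in Lemma 3.
> 2. Append an independent $N$-bit sketch of $\breve x_c$.
>
> **Server:**
> 1. Put the clients in uniformly random order, and decode the first $m$ with the hint $0$.
> 2. Let $W$ be the span of these $m$ estimates.
> 3. Decode every other client $c$ with the hint $y_c=P_W\tilde x_c$, where $\tilde x_c$ is its decoded sketch.
> 4. Output the average of the $n$ estimates.

**Theorem 3.** *Let $\Delta_q(1)<\infty$ and $\varepsilon>0$. There is $C=C(q,\varepsilon)$ such that the following holds for $r\ge1$, $n\ge Cr$ and $d\ge C(r+\ln n)$. With suitable $m$ and $N$, STEER uses at most $(b_q+\varepsilon)d$ bits and $O(d(r+\log(nd)))$ encoding and decoding time per client. For every input and every subspace $V$ of dimension at most $r$,*
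$$n\cdot\mathrm{MSE}\le\frac1n\sum_{c=1}^n\|x_c\|^2\,\Delta_q\big(\sin^2(x_c,V)+\varepsilon\big)+\varepsilon .$$

*Proof.* Let $\delta>0$ be small. In the error bounds below, $O(\cdot)$ hides constants that depend only on $q$. Use Lemma 3 with $\delta$ in place of $\varepsilon$, and set $m=\lceil r/\delta^4\rceil$ and $N=\lceil m/\delta^2\rceil$. Take $C$ so large that $n\ge m/\delta$ and $d\ge N/\delta$. Number the clients in the server's random order.

*The span $W$ is almost as good as $V$.* Let $W_j$ be the span of the first $j$ estimates, and let $Q_j=I-P_{W_{j-1}}$. The vectors $Q_j\widehat x_j$, for $j\le m$, are mutually orthogonal. Since $\sum_j\|P_Vu_j\|^2\le r$ for orthonormal $u_j$, Cauchy–Schwarz gives
$$\mathbb E\sum_{j\le m}\|P_VQ_j\widehat x_j\|\le\Big(r\sum_{j\le m}\mathbb E\|\widehat x_j\|^2\Big)^{1/2}=O(\sqrt{rm}).$$
Given the order and the earlier estimates, the mean of $\widehat x_j$ is within $1/n$ of $x_j$. Moreover, for $c>m$ the pair $(Q_j,x_c)$ has the same law as $(Q_j,x_j)$. Jensen's inequality thus yields, for $c>m$,
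$$\frac1m\sum_{j\le m}\mathbb E\|P_VQ_jx_c\|\le O\big(\sqrt{r/m}\big)+\frac1n=O(\delta^2).\tag{4}$$
For $\|x\|\le1$ and $\rho=Q_jx$, we have
$$\|\rho\|^2=\langle P_V\rho,x\rangle+\langle\rho,x-P_Vx\rangle\le\|P_V\rho\|+\tfrac12\|\rho\|^2+\tfrac12\|x-P_Vx\|^2 .$$
Since $W_{j-1}\subseteq W$, it follows that $\|x-P_Wx\|^2\le\|x-P_Vx\|^2+2\|P_VQ_jx\|$ for every $j\le m$.

*The hints are good.* For $c>m$, define
$$\zeta_c=\frac2m\sum_{j\le m}\|P_VQ_jx_c\|+\|P_W(\tilde x_c-\breve x_c)\|^2 .$$
By (1) and (4), $\mathbb E\zeta_c=O(\delta^2)$. By Pythagoras,
$$\|x_c\|^2\sin^2(x_c,y_c)\le\big\|x_c-\|x_c\|y_c\big\|^2\le\|x_c\|^2\sin^2(x_c,V)+\zeta_c .$$
So either $\sin^2(x_c,y_c)\le\sin^2(x_c,V)+\delta$, or $\|x_c\|^2\le\zeta_c/\delta$. In the second case we use $\Delta_q\le\Delta_q(1)$. With $e_c=\widehat x_c-x_c$, Lemma 3 gives
$$\mathbb E\|e_c\|^2\le\mathbb E\Big[\|x_c\|^2\Delta_q\big(\sin^2(x_c,V)+2\delta\big)\Big]+O(\delta).$$
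The first $m$ clients add $O(m/n)=O(\delta)$ to the average of $\mathbb E\|e_c\|^2$.

*The errors average out.* Condition on the order, on the randomness used for earlier clients, and on the sketch $\tilde x_c$. The hint of client $c$ is then fixed, so the conditional mean of $e_c$ has norm at most $1/n$. Subtracting these means leaves martingale differences. Hence
$$\Big(\mathbb E\Big\|\sum_ce_c\Big\|^2\Big)^{1/2}\le\Big(\sum_c\mathbb E\|e_c\|^2\Big)^{1/2}+1,$$
and $n\cdot\mathrm{MSE}\le\frac1n\sum_c\mathbb E\|e_c\|^2+O(n^{-1/2})$. A small enough $\delta$ gives the error bound and the bit count. The sketches and projections add $O((m+N)d)=O(rd)$ time per client. ∎

## 5 Attaining Every Profile

It remains to find a quantizer with a prescribed curve. We use layers of increasingly precise Gaussian descriptions. Each layer is hashed so that only a receiver with a good enough hint can decode it [17, 18]. The rates of the layers sum to half the area, as we show in Appendix A.3.

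**Lemma 4.** *If $\mathcal A(\Delta)\le2b\ln2$ and $\varepsilon>0$, then some quantizer has $b_q\le b+\varepsilon$, $\Delta_q(1)<\infty$, and $\Delta_q(t)\le\Delta(t+\varepsilon)+\varepsilon$ for all $t$.*

*Proof of Theorem 1.* Suppose $\Delta$ is achievable. For fixed $\delta$, the term $\beta$ in Theorem 2 tends to zero. Fatou's lemma gives $\mathcal A(\Delta)\le\lambda^2\cdot2b\ln2$, and we let $\delta\to0$.

Conversely, take $q$ from Lemma 4 and apply Theorem 3 with $r=1$ and $V=\mathrm{span}\,x_{\rm avg}$. A $t$-similar input has $\sin^2(x_c,V)\le t$ for all $c$. So, far enough along the sequence, rate $b+2\varepsilon$ suffices for $\Delta_{\mathcal P}(t)\le\Delta(t+2\varepsilon)+2\varepsilon$ at all $t$. Let $\varepsilon\to0$ slowly along the sequence and use right-continuity. ∎

For concave $\Delta$, similarity on average is enough. If the average squared norm is bounded below, Theorem 3 and Jensen's inequality give $n\cdot\mathrm{NMSE}\le\Delta(\sigma^2+o(1))+o(1)$.

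**Corollary 1.** *The smallest value of $\Delta(1)$ achievable at rate $b$ is $1/(4^b-1)$. The only achievable profile with this value is the constant one.*

*Proof.* The constant profile $1/(4^b-1)$ has area $2b\ln2$. Any other profile below it is smaller on an interval, so its area is larger. ∎

## 6 STEER With the Sign Quantizer

For $k=1$ and $q=\mathrm{sign}$, the client sends the signs of a randomly rotated vector, as in DRIVE, together with the side bits. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The formula for the mean of a truncated normal gives
$$\eta_{\rm sign}(t)=\mathbb E\,\frac{\varphi(G)^2}{\Phi(G)\Phi(-G)},\qquad G\sim\mathcal N\Big(0,\frac{1-t}t\Big).$$
In particular, $\Delta_{\rm sign}$ is continuous and $\Delta_{\rm sign}(1)=\pi/2-1$, which is the constant of DRIVE. Numerically, $\Delta_{\rm sign}(0.09)\approx0.33$ and $\Delta_{\rm sign}(0.01)\approx0.13$. As $t\to0$, the ratio $\Delta_{\rm sign}(t)/\sqrt t$ tends to about $1.39$.

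**Corollary 2.** *The profile $\Delta_{\rm sign}$ is achievable at rate $1$, and no other profile $\Delta\le\Delta_{\rm sign}$ is.*

*Proof.* The sign of a Gaussian has entropy $\ln2$, so $\mathcal A(\Delta_{\rm sign})=2\ln2$ by Lemma 1. Theorem 3 attains this profile. If $\Delta(t_0)<\Delta_{\rm sign}(t_0)$, then monotonicity and continuity make the inequality strict on an interval to the left of $t_0$. Hence $\mathcal A(\Delta)>2\ln2$. ∎

A simpler server needs no side bits and works for every $n$ and $d$. It uses the constant-scale version of DRIVE [1, Appendix A.4], whose message is equivalent to $(\|x\|,\mathrm{sign}(Rx))$. As in the analysis of [1], we treat this one scalar as exact. The proof is in Appendix A.4.

**Theorem 4.** *From unchanged constant-scale DRIVE messages with independent uniform rotations, the server can compute an unbiased estimate with $\mathrm{NMSE}=O(\sigma/n+1/n^2)$. The implied constant is absolute, and the server need not know $\sigma$.*

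The estimation benchmark of [1] gives every client the same vector. On that input, Theorem 4 lowers the error from order $1/n$ to order $1/n^2$ by changing only the server.

## 7 Discussion

**Optimal Guarantees.** Theorem 1 reduces the search for the best guarantee of a given form to an integral. Table 1 lists examples.

| Form of the guarantee | Answer at one bit per coordinate |
|---|---|
| The same for all inputs | $\Delta(t)=1/3$ is optimal |
| Constant for $t<t_0$, none otherwise | $\Delta(t)=t_0/3$ is optimal |
| Linear in the spread | $\Delta(t)=\sqrt t$ is optimal, so NMSE $\approx\sigma/n$ |
| $Kt^\alpha$ with $0\le\alpha<1$ | $K=1/(4^{1-\alpha}-1)$ is optimal |
| $Kt$ for all $t\ge t_0$ | The optimal $K$ is $\sim\frac12\log_2(1/t_0)$ as $t_0\to0$ |
| Nearly quadratic in the spread | $\frac t3\ln^2(e^2/t)$ is achievable, and $Kt\ln(e/t)$ is not, for any $K$ |

*Table 1: Consequences of Theorem 1 for $b=1$.*

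**Interaction.** The law is specific to one-round protocols. If the server may broadcast a preliminary estimate, the clients can encode their differences from it. The error is then proportional to $t$, which corresponds to infinite area.

**Other Quantizers.** By Lemma 1, every quantizer with equally likely messages has the largest possible area. At a fixed entropy, quantizer design only moves accuracy between levels of similarity.

**Limitations.** Theorem 1 determines the coefficient of $1/n$ at each fixed $t>0$. It does not determine lower-order terms, which dominate when $t$ shrinks quickly with $n$. The constants in Theorem 3 depend on $q$ and $\varepsilon$, and the quantizers of Lemma 4 need long blocks. We report no experiments. The sign quantizer is the natural candidate for an implementation.

## 8 Conclusions

We characterized the errors that one-round distributed mean estimation can attain when the similarity of the inputs is unknown. A single area inequality is both necessary and sufficient, and rotation followed by block quantization approaches every curve that it allows. Both the sign encoder of DRIVE and the worst-case optimal quantizers lie on this frontier, so the choice between them depends on how similar the clients' vectors are.

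## A Missing Proofs

### A.1 Proof of Lemma 2

**Parameters.** Let $\mathcal T=\{1/L,2/L,\dots,1\}$, where $L=\lceil2/\varepsilon\rceil$. For $\tau\in\mathcal T$, take $X,Y,Z$ as in Section 3.1 with $t=\tau$. By Lemma 1(ii), $\eta_q(\tau)>0$. Truncating $\mathbb E[Z\mid q(X),Y]$ at a large norm gives a bounded function $\psi_\tau(q(X),Y)$ such that
$$\alpha_\tau=\tfrac1k\mathbb E\langle\psi_\tau,Z\rangle>0,\qquad\beta_\tau=\tfrac1k\mathbb E\|\psi_\tau\|^2,\qquad\tau\Big(\frac{\beta_\tau}{\alpha_\tau^2}-1\Big)\le\Delta_q(\tau)+\frac\varepsilon2.\tag{5}$$
Keep $\psi_\tau$ fixed, and let $\alpha_\tau(h)$ and $\beta_\tau(h)$ be the same expectations for $X=hY+\sqrt{1-h^2}\,Z$. They are continuous in $h\in(-1,1)$, by dominated convergence applied to the Gaussian density of $(X,Y)$.

Let $\delta>0$ be small. We write $o_\delta(1)$ for quantities that tend to zero with $\delta$, uniformly in $n,D,x,y$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $q,\varepsilon,\delta$, but not on $C$.

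Put $\ell=\lceil\log_2n\rceil$. The sender appends independent sketches of $x$. One has $\lfloor\varepsilon D/2\rfloor$ bits and is decoded as $\tilde x_0$. Another $\ell+3$ have $\lceil\delta^{-2}\rceil$ bits each and are decoded as $\tilde x_1,\dots,\tilde x_{\ell+3}$. For large $C$, they fit in $\varepsilon D$ bits.

**Step 1: Calibrating the hint.** Let $\tilde h$ be $\langle\tilde x_0,y\rangle$ clipped to $[-1,1]$. Let $\tau$ be the smallest element of $\mathcal T$ that is at least $1-\tilde h^2$. Put $\mu=\sqrt{1-\tau}/\tilde h$, or $\mu=0$ if $\tau=1$, so that $|\mu|\le1$. The receiver draws a uniform unit vector $u\perp y$ and sets
$$y'=\mu y+\sqrt{1-\mu^2}\,u .$$
By subgaussian tail bounds, $|\tilde h-\langle x,y\rangle|\le\delta$ and $|\langle x,u\rangle|\le\delta$, except with probability $e^{-\Omega(D)}$. When both hold, $h=\langle x,y'\rangle$ satisfies
$$|h-\sqrt{1-\tau}|\le2\delta,\qquad\tau\le\sin^2(x,y)+2\delta+\varepsilon/2 .\tag{6}$$
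Write $x=hy'+sz$, where $s=\sqrt{1-h^2}$ and $z\perp y'$ is a unit vector.

**Step 2: Estimating the direction $z$.** Now put $Y=\sqrt D\,Ry'$ and $Z=\sqrt D\,Rz$, so the sender has quantized $hY+sZ$. The receiver applies $\psi_\tau$ to each block's message and the matching block of $Y$, which gives $\Psi\in\mathbb R^D$. Let $w$ be the component of $R^T\Psi/\sqrt D$ orthogonal to $y'$. Then
$$\langle w,z\rangle=\langle\Psi,Z\rangle/D,\qquad\|w\|^2\le\|\Psi\|^2/D,$$
and $\|w\|$ is bounded in terms of $q$ and $\varepsilon$. We claim that, given Step 1 and except with probability $e^{-\Omega(D)}$,
$$\big|\langle\Psi,Z\rangle/D-\alpha_\tau(h)\big|\le\delta,\qquad\big|\|\Psi\|^2/D-\beta_\tau(h)\big|\le\delta.\tag{7}$$

Split the blocks into two groups, each with between $D/3$ and $2D/3$ coordinates. If $Y,Z$ were independent Gaussian vectors, the sums over each group would have independent subgaussian terms, and (7) would follow. It therefore suffices to show that the density of $(Y,Z)$ on one group is at most a constant times the Gaussian density.

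Let $S$ be the $p\times2$ matrix formed by that group. By [20, Proposition 7.3], its density is proportional to $\det(I-S^TS/D)^{(D-p-3)/2}$ on $S^TS\prec DI$. Its ratio to the Gaussian density is thus proportional to $e^{f(\lambda_1)+f(\lambda_2)}$, where $\lambda_1,\lambda_2$ are the eigenvalues of $S^TS$ and
$$f(\lambda)=\tfrac{D-p-3}2\ln(1-\lambda/D)+\tfrac\lambda2 .$$
The function $f$ is concave and has its maximum at $p+3$. Since $|f''|=O(1/D)$ there, $f$ is within $O(1)$ of its maximum when $|\lambda-p|=O(\sqrt D)$. Under the Gaussian law, both eigenvalues lie in such a range with probability at least $1/2$. The ratio has Gaussian mean one, so its maximum is $O(1)$. This proves the claim.

**Step 3: Estimating the scale.** Let $a=\langle x,w\rangle=s\langle w,z\rangle$. The estimate $hy'+(s^2/a)w$ would be unbiased, but the receiver knows neither $h$ nor $a$. It expands $1/a$ around $a_0=\sqrt\tau\,\alpha_\tau$ and uses a fresh sketch for each factor:
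$$A=\frac{1-\langle\tilde x_2,y'\rangle\langle\tilde x_3,y'\rangle}{a_0}\sum_{j=0}^{\ell}\prod_{i=1}^{j}\Big(1-\frac{\langle\tilde x_{3+i},w\rangle}{a_0}\Big),\qquad\widehat x=\langle\tilde x_1,y'\rangle\,y'+Aw .$$

Let $\mathcal F$ be generated by $R$ and Step 1. Let $\mathcal E\in\mathcal F$ be the event that (6) and (7) hold. Every factor above has conditional second moment $O(1)$, so $\mathbb E[\|\widehat x\|^2\mid\mathcal F]\le e^{O(\ell)}=n^{O(1)}$. Since $\Pr[\mathcal E^c]=e^{-\Omega(D)}$, a large $C$ makes the contribution of $\mathcal E^c$ at most $1/(2n)$ to the bias and at most $\varepsilon/4$ to the squared error.

*Bias on $\mathcal E$.* Here $\rho=1-a/a_0$ is $o_\delta(1)$, so we may assume $|\rho|\le1/2$. By independence of the sketches, $\mathbb E[A\mid\mathcal F]=s^2(1-\rho^{\ell+1})/a$. With $w^\perp=w-\langle w,z\rangle z$, this gives
$$\mathbb E[\widehat x\mid\mathcal F]=x-s\rho^{\ell+1}z+\mathbb E[A\mid\mathcal F]\,w^\perp .$$
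The second term has norm at most $1/(2n)$. For the third, we use a reflection argument as in [1]. Let $O$ be the identity on $\mathrm{span}(y',z)$ and minus the identity on its orthogonal complement. Replacing $R$ by $RO$ preserves its law and leaves $Y,Z,a$ and $\mathcal E$ unchanged, but it negates $w^\perp$. So the third term contributes zero.

*Squared error on $\mathcal E$.* By (1), each factor $1-\langle\tilde x_{3+i},w\rangle/a_0$ has conditional second moment $o_\delta(1)$. By Minkowski's inequality and a geometric sum, the series in $A$ is within $o_\delta(1)$ of $1$ in conditional $L^2$. Hence $A$ is within $o_\delta(1)$ of $\sqrt\tau/\alpha_\tau$, and
$$\mathbb E\big[\|\widehat x-x\|^2\mid\mathcal F\big]=\Big\|\frac{\sqrt\tau}{\alpha_\tau}w-sz\Big\|^2+o_\delta(1)\le\tau\Big(\frac{\beta_\tau}{\alpha_\tau^2}-1\Big)+o_\delta(1).$$
For small $\delta$, the error bound follows from (5), (6) and Lemma 1(ii). All steps take $O(D^2)$ time when $R$ is stored as a product of Householder reflections. ∎

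### A.2 Proof of Lemma 3

Let $\delta\le1/2$ be small, and use Lemma 2 with $\delta$ in place of $\varepsilon$. Choose an admissible chunk length $D=O(\log n)$ with $D\ge\delta^{-4}$, and take $C$ so large that $d\ge D/\delta$. Pad with zeros to a multiple $d'\le(1+\delta)d$ of $D$.

**Encoding and decoding.** Apply random signs, the orthogonal Hartley transform, and a random permutation. This takes $O(d\log d)$ time. Write $v^{(i)}$ for the $i$th chunk of the transformed vector $v$.

The sender encodes the direction of each $x^{(i)}$ by Lemma 2. It also rounds $\|x^{(i)}\|$ to an adjacent multiple $\nu_i$ of $\delta\sqrt{D/d'}$, independently and without bias. By Cauchy–Schwarz, writing all these multiples in unary takes at most $(1/\delta+2)d'/D$ bits. The total is $(b_q+O(\delta))d$ bits, where $O(\cdot)$ now hides constants that depend only on $q$.

The receiver decodes each direction with the direction of $y^{(i)}$ as the hint. It multiplies the result by $\nu_i$, inverts the transform, and drops the padding. The chunks take $O(dD)$ time in total.

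**Error.** Given the transform, the squared bias is at most $\sum_i\|x^{(i)}\|^2/n^2\le1/n^2$. The mean squared error is at most
$$\sum_i\|x^{(i)}\|^2\,\Delta_q\big(\sin^2(x^{(i)},y^{(i)})+\delta\big)+O(\delta).\tag{8}$$
Let $v=x-P_{\mathrm{span}\,y}x$. Then $\|x^{(i)}\|^2\sin^2(x^{(i)},y^{(i)})\le\|v^{(i)}\|^2$.

The entries of the Hartley matrix are at most $\sqrt{2/d'}$ in absolute value. So each transformed coordinate of $v$ has fourth moment at most $12\|v\|^4/d'^2$. A chunk is a sample of these coordinates without replacement. Therefore $\frac{d'}D\|v^{(i)}\|^2$ has mean $\|v\|^2$ and variance at most $12\|v\|^4/D$, and the same holds for $x$.

Call chunk $i$ *good* if
$$\tfrac{d'}D\|x^{(i)}\|^2\ge(1-\delta)\|x\|^2\qquad\text{and}\qquad\tfrac{d'}D\|v^{(i)}\|^2\le(1+\delta)\|v\|^2 .$$
A good chunk has $\sin^2(x^{(i)},y^{(i)})\le\sin^2(x,y)+4\delta$. By Chebyshev's inequality, a chunk is bad with probability at most $24/(D\delta^2)\le24\delta^2$. By Cauchy–Schwarz, the bad chunks contribute $O(\delta)$ to the expectation of (8). A small enough $\delta$ completes the proof. ∎

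### A.3 Proof of Lemma 4

We use the Poisson matching lemma [21], in the following form. Given a $\sigma$-finite measure on a Polish space, one Poisson process defines a sample $S_P\sim P$ for every probability density $P$, and any two densities satisfy
$$\Pr[S_Q\ne S_P\mid S_P]\le P(S_P)/Q(S_P)\quad\text{almost surely}.$$

**Rates.** Choose $1=\tau_1>\dots>\tau_L>\tau_{L+1}=0$ with gaps at most $\varepsilon$. Put $p_0=0$ and
$$\frac1{p_j}=\min\{\Delta(\tau_j),1/\varepsilon\}+\frac\varepsilon2,\qquad r_j=\frac12\ln\frac{1+\tau_jp_j}{1+\tau_jp_{j-1}} .$$
The sequence $p_j$ is nondecreasing. Regrouping the logarithms gives
$$\sum_{j=1}^Lr_j=\frac12\sum_{j=1}^L\int_{\tau_{j+1}}^{\tau_j}\frac{dt}{t+1/p_j}\le\frac{\mathcal A(\Delta)+\varepsilon}2 .$$
Let $N_j=\lceil e^{k(r_j+\varepsilon/(10L))}\rceil$. For large $k$, one index from each set $\{1,\dots,N_j\}$ fits in $(b+\varepsilon)k$ bits in total.

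**Encoder.** Take an independent Poisson process for each layer $j$. Given $X\in\mathbb R^k$, draw $(U_j,M_j)$ as its sample from
$$\mathcal N\big(\sqrt{p_j-p_{j-1}}\,X,\ I_k\big)\times\mathrm{Uniform}\{1,\dots,N_j\},$$
and set $q(X)=(M_1,\dots,M_L)$. Given $X$, the $U_j$ are independent Gaussian observations of $X$.

**Decoder at level $i$.** Let $X=\sqrt{1-\tau_i}\,Y+\sqrt{\tau_i}\,Z$, with $Y$ known. For $j=1,\dots,i$, the decoder draws the $j$th process's sample from $\mathrm{Law}(U_j\mid Y,U_{<j})$ times the point mass at $M_j$.

Apply the matching lemma for each possible value of $M_j$, conditionally on $X,Y,U_{<j}$. The probability that the first failure occurs in layer $j$ is at most $\mathbb E\min\{1,e^{\iota_j}/N_j\}$, where $\iota_j$ is the logarithm of the ratio of the densities of $U_j$ given $X$ and given $(Y,U_{<j})$. This is a sum of $k$ independent, identically distributed terms with mean
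$$\frac12\ln\frac{1+\tau_ip_j}{1+\tau_ip_{j-1}}\le r_j ,$$
where the inequality holds because $\tau_i\le\tau_j$. So the decoder recovers $U_1,\dots,U_i$ with probability tending to one as $k\to\infty$.

The decoder then forms the linear estimate of $Z$ from $Y$ and the decoded observations, and projects it onto the ball of radius $2\sqrt k$. Its squared error divided by $k$ tends to $1/(1+\tau_ip_i)$ in probability. By uniform integrability, it also converges in $L^1$.

There are finitely many levels. So for large $k$, one realization of the Poisson processes makes all $L$ mean squared errors arbitrarily close to these limits. Fix that realization. Since conditional expectation is the best estimate,
$$\eta_q(\tau_i)\ge\frac{\tau_ip_i}{1+\tau_ip_i}-o(1),\qquad\text{and hence}\qquad\Delta_q(\tau_i)\le\frac1{p_i}+\frac\varepsilon2$$
for large $k$. Lemma 1(ii) extends the bound from the grid to all $t$. ∎

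### A.4 Proof of Theorem 4

For a unit vector $u$, let $Q(u)=R^T\mathrm{sign}(Ru)/\kappa$, where $\kappa=\mathbb E\|Ru\|_1$. By [1, Appendix A.4], $\mathbb EQ(u)=u$ and $\kappa^2\ge2d/\pi$. Given a hint $y$ that is independent of $R$, the server encodes the hint itself and outputs
$$\widehat x=\|x\|\big(\breve y+Q(\breve x)-Q(\breve y)\big).$$
This is the update used in binary iterative hard thresholding [22], and it is unbiased.

Let $\theta$ be the angle between $\breve x$ and $\breve y$. Each pair of signs differs with probability $\theta/\pi$, so
$$\mathbb E\|\widehat x-x\|^2\le\|x\|^2\,\frac{4d\theta}{\pi\kappa^2}\le2\theta\|x\|^2\le2\pi\|x\|\,\|x-y\| .\tag{9}$$
The last step uses $\|x-y\|\ge\|x\|\sin\theta$ for $\theta\le\pi/2$, and $\|x-y\|\ge\|x\|$ otherwise.

Scale so that $\frac1n\sum_c\|x_c\|^2=1$, and note that $\sigma\le1$. Split the clients at random into two halves. In each half, choose disjoint random groups of sizes $2,4,\dots,2^J$, where $J\ge0$ is the largest value that fits in both halves. Then $2^J>n/8$.

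Start from $y_0=0$. Let $y_j$ be the average of the estimates of group $j$, decoded with the hint $y_{j-1}$, and let $v_j=\mathbb E\|y_j-x_{\rm avg}\|^2$. Given the groups and $y_{j-1}$, the decoding errors are independent and centered. The sampling variance, (9) and Cauchy–Schwarz give
$$v_j\le2^{-j}\big(\sigma^2+2\pi(\sigma+\sqrt{v_{j-1}})\big),\qquad v_0\le1 .$$
By induction, $v_j\le13^2(\sigma2^{-j}+4^{-j})$. Indeed, this bound at $j-1$ gives $\sqrt{v_{j-1}}\le13(\sigma+2\cdot2^{-j})$, and both $1+28\pi$ and $52\pi$ are below $13^2$. In particular, $\sqrt{v_J}\le13(\sigma+8/n)$.

Finally, decode every client with the hint $y_J$ of the *other* half, and average all $n$ estimates. The result is unbiased. Within each half, the errors are conditionally independent. By (9) and $\|e+e'\|^2\le2\|e\|^2+2\|e'\|^2$,
$$\mathrm{NMSE}\le\frac{4\pi(\sigma+\sqrt{v_J})}n=O\Big(\frac\sigma n+\frac1{n^2}\Big).\qquad∎$$
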